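# Fitting directed binary hierarchies within a constant factor, for every doubling loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** A directed ultrametric describes a ranking and a valuated classification whose classes are intervals of the ranking. We study how to fit one to an arbitrary nonnegative asymmetric similarity, such as a table of association rule strengths. Backward pairs receive similarity zero, and ties between levels are allowed. For every nondecreasing loss with $\varphi(0)=0$ and $\varphi(2a)\le 2^p\varphi(a)$, $p\ge1$, a deterministic polynomial algorithm finds a fit whose total loss is at most $C^p$ times the optimum, where $C$ is a large absolute constant. This gives a constant factor for least squares, for the number of disagreements and for non-convex robust losses, and a single constant for all the norms $\ell_p$, $1\le p\le\infty$. The doubling condition is the exact boundary in two senses. It characterizes the losses for which fits on subsets of bounded size control the global fit. When it fails at efficiently computable scales, no constant factor is achievable in polynomial time, assuming the Unique Games Conjecture and P ≠ NP.

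**Key-words:** Directed hierarchies, Ultrametric fitting, Association rules, Approximation algorithms, Feedback arc set

## 1 Introduction

Let $E$ be a set of $n$ objects or attributes, compared by a similarity $s$. A hierarchical classification summarizes $s$ by a valuated tree, that is, by an ultrametric, and the summary is faithful to the extent that this ultrametric is close to $s$. Many similarities are asymmetric. Agglomerative methods [18] and axiomatic methods [6] have been developed for them. For data equipped with an order relation, Bakkelund [4] obtains a factor $O(\log^{3/2}n)$ for a criterion based on the sizes of the classes.

Association rules are a leading example. Here $s(x,y)$ measures how strongly attribute $x$ tends to imply attribute $y$. The directed hierarchies of Gras and Kuntz [13] summarize these $n(n-1)$ numbers by $n-1$ oriented junctions, called forks. Lerman and Kuntz [16] showed that valuated directed binary hierarchies correspond to *directed ultrametrics*. Their construction needs data which are already exactly ultrametric. They conclude by asking for criteria and an efficient algorithm suited to real data. To our knowledge, no approximation guarantee has been published for the numerical fit of a directed ultrametric.

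The two halves of this problem have been studied separately. A symmetric ultrametric can be fitted optimally in $\ell_\infty$ [12] and within $O((\log n\log\log n)^{1/p})$ in $\ell_p$ [1]. Constant factors were obtained in $\ell_1$ by Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [9] (see also [3]), and for the number of disagreements in [10]. The $\ell_1$ error has also been bounded in terms of violations on triples [19, 20]. For ranking, the minimum feedback arc set has a constant-factor approximation in tournaments [2], but not in general digraphs under the Unique Games Conjecture [14]. A directed hierarchy couples the two halves. Joining two elements forces us to join everything ranked between them, and the cost of reversing a pair depends on its level.

In this paper we solve the coupled problem within a constant factor for every loss $\varphi$ which is *doubling*, meaning that $\varphi(2a)$ is at most a constant times $\varphi(a)$. No convexity is needed. The data are nonnegative and backward pairs are fitted by zero, which is the convention $d(y,x)=+\infty$ of [16]. We also show that the doubling condition is necessary, in the two senses given in the abstract.

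More precisely, section 2 states the problem. Section 3 assigns to each pair a tolerance, of small total cost, which removes all short contradictions from the data. Section 4 contains the main work: an ascendant construction which turns such a tolerance into a directed hierarchy, with bounds on its errors of level and of orientation. Section 5 derives the approximation theorem (Theorem 2) and its converses (Theorems 3 and 4). Open questions are given in section 6.

Several ideas are borrowed. Ascendant merging with a core inside each class comes from [9]. Proposition 2 is an instance of the greedy covering method of [15]. Ranking by scores is analysed in [11], and charging backward arcs to missing arcs in a digraph without directed triangles appears in [8]. Lemma 3 is a "good-$\lambda$" inequality in the manner of Burkholder and Gundy [5]. The proofs use none of these results. Only the hardness consequences rely on cited theorems.

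## 2 Directed ultrametrics and losses

In this section we define the fitting problem. A *table* assigns a nonnegative number to each ordered pair of distinct elements of $E$. The data form a table $s$. An unordered pair is written $xy$, and sums without an index run over unordered pairs.

**Definition 1** *A* directed ultrametric *is a table $u$, together with a total order $<$ on $E$, such that*

1. *$u(y,x)=0$ whenever $x<y$;*
2. *$u(x,z)=\min\{u(x,y),u(y,z)\}$ whenever $x<y<z$.*

*For $x<y$, the* level *of the pair is $U(xy)=u(x,y)$.*

The two smallest levels of any triangle are equal. For each $t$, the relation "$x=y$ or $U(xy)\ge t$" is an equivalence whose classes are intervals.

The table $u$ is determined by the order and by the $n-1$ levels of consecutive elements. Cutting recursively at a smallest level gives a valuated directed binary hierarchy. If these levels are positive and distinct, $d=1/u$ is a strict directed ultrametric dissimilarity in the sense of [16], infinite on backward pairs. Conversely, every such dissimilarity is of the form $1/u$. Definition 1 therefore describes the closure of that class, and ties can be removed by an arbitrarily small perturbation.

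**Definition 2** *A* loss *is a nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$. We put*
$$\Phi(u)=\sum_{x\ne y}\varphi\big(|u(x,y)-s(x,y)|\big),\qquad \mathrm{OPT}=\inf_u\Phi(u),$$
*the infimum being over directed ultrametrics. For $p\ge1$, the loss is* $p$-doubling *if $\varphi(2a)\le2^p\varphi(a)$ for all $a$. It is* doubling *if this holds for some $p$.*

The loss $a^p$ is $p$-doubling. The indicator of $a>0$, which counts disagreements, is 1-doubling. Truncated squares, Huber's loss and Tukey's biweight are 2-doubling. An algorithm is called *polynomial* if its number of arithmetic operations, comparisons and evaluations of $\varphi$ is polynomial in $n$.

Let $w(xy)$ be the larger and $w_0(xy)$ the smaller of $s(x,y)$ and $s(y,x)$. Let $e_u(xy)$ be the larger of the two absolute errors of $u$ on this pair. Then
$$w_0\le e_u,\qquad |U-w|\le e_u,\qquad \sum\varphi(e_u)\le\Phi(u)\le2\sum\varphi(e_u).\tag{1}$$

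## 3 Consistent tolerances

In this section we relax the problem. Instead of a hierarchy, we look for permitted errors under which the data contain no short contradiction. Proposition 2 finds them at a cost comparable to the optimum.

**Definition 3** *A* tolerance *is a function $r\ge w_0$ on unordered pairs. It is* $k$-locally feasible *if every subset of at most $k$ elements carries a directed ultrametric $u$ with $e_u\le r$.*

Given $r$, put $w^-=w-r$ and $w^+=w+r$. There is an *arc* $x\to y$ if $s(x,y)>r(xy)$. A pair carries at most one arc, since $r\ge w_0$. A pair without an arc is *undecided*, and then $w\le r$. For $t>0$ let
$$G_t(x)=\{x\}\cup\{y: w^-(xy)\ge t\},\qquad H_t(x)=\{x\}\cup\{y:w^+(xy)\ge t\}.$$
These are the elements that must be, and that may be, in the class of $x$ at level $t$.

Consider the digraph formed by all the arcs and by both directions of every pair with $w^-\ge t$. Let $\delta_t(x,y)$ be the length of a shortest path from $x$ to $y$ in it, and put
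$$d_t(x,y)=\max\{\delta_t(x,y),\delta_t(y,x)\}.$$
This is a distance, possibly infinite. When $t$ decreases, $G_t$ and $H_t$ grow, while $\delta_t$ and $d_t$ decrease. The positive values of $w^-$ and $w^+$ are the *critical levels*. Rounding $t$ up to the nearest critical level changes none of these objects.

**Definition 4** *Let $L\ge2$ be an integer. A tolerance is* $L$-consistent *if, for every $t>0$, $d_t(x,y)\le L$ implies $y\in H_t(x)$.*

Taking $t$ above all critical levels shows that the arcs then form no directed triangle.

**Proposition 1** *$L$-consistency can be tested in polynomial time. If it fails, one finds a set $O$ of at most $2L+1$ pairs, on at most $2L$ elements, such that no directed ultrametric satisfies $e_u\le r$ on $O$. In particular, a $2L$-locally feasible tolerance is $L$-consistent.*

**Proof:** It suffices to compute shortest paths at each critical level and at one higher level. Suppose that $d_t(x,y)\le L$ and $w^+(xy)<t$. Let $O$ consist of $xy$ and of the pairs of two shortest paths, from $x$ to $y$ and back.

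Assume $e_u\le r$ on $O$, and number the classes of $u$ at level $t$ from left to right. An arc $a\to b$ of $O$ has $u(a,b)>0$, hence $a<b$. A pair of $O$ with $w^-\ge t$ lies inside one class. Thus the class number never decreases along the closed walk, so it is constant. This gives $U(xy)\ge t>w^+(xy)$, contrary to (1). □

**Proposition 2** *For any loss and any $L\ge2$, a polynomial algorithm finds an $L$-consistent tolerance $r$ such that, for every directed ultrametric $u$,*
$$\sum\varphi(r)\le(2L+1)\sum\varphi(2e_u).$$

**Proof:** Let $\Sigma$ consist of $0$ and the entries of $s$, and let $T=\{|a-b|:a,b\in\Sigma\}$. Round each entry of $u$ to the nearest element of $\Sigma$, downwards in case of a tie. This rounding is monotone and fixes $0$, so the result is a directed ultrametric. Its error $e^*$ takes values in $T$ and satisfies $w_0\le e^*\le2e_u$.

The algorithm keeps $r$ with values in $T$. It also keeps a budget $\beta$ on each pair, with $\varphi(r)\le\beta\le\varphi(r')$, where $r'$ is the successor of $r$ in $T$. The upper bound is omitted when $r=\max T$. Initially $r=w_0$ and $\beta=\varphi(w_0)$.

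While $r$ is not consistent, take $O$ from Proposition 1 and discard its pairs with $r=\max T$. Raise the budgets of the remaining pairs by the minimum $\gamma$ of $\varphi(r')-\beta$ over them. Replace $r$ by $r'$ on one pair attaining this minimum. There are at most $n^2|T|$ iterations.

At each iteration some pair of $O$ has $e^*>r$, hence $e^*\ge r'$. So $\sum\min\{\beta,\varphi(e^*)\}$ increases by at least $\gamma$, while $\sum\beta$ increases by at most $(2L+1)\gamma$. These two sums are equal initially. At the end, $\sum\varphi(r)\le\sum\beta\le(2L+1)\sum\varphi(e^*)$. □

## 4 Directed binary hierarchy associated with a consistent tolerance

A consistent tolerance need not be respected by any hierarchy, because long contradictions may remain. In this section we build a hierarchy whose errors are nevertheless controlled by the tolerance (Lemmas 3 and 4). We fix an integer $R\ge32$, the parameters
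$$\theta=\frac1{4R},\qquad\eta=\frac1{8R},\qquad\Delta=20000R^3,\qquad L=50\Delta,$$
and an $L$-consistent tolerance $r$.

### 4.1 Definitions

**Definition 5** *Let $t>0$, $c\in E$ and $m=|G_t(c)|$. The element $c$ is a* center *at level $t$ if there is $t'\in(0,t]$, called its* maturity level, *such that*
$$|H_t(c)\setminus G_{t'}(c)|\le\frac m{32R},\qquad|H_{t'}(c)|\le Rm.$$

Thus almost all the possible neighbours of $c$ become certain before the neighbourhood has grown by more than a factor $R$. Note that $|H_t(c)|\le Rm$.

Given $t$ and $c$, let $V=\{x:d_t(c,x)\le L/2\}$. For $x\in V$, let $\mathrm{in}(x)$ and $\mathrm{out}(x)$ count the arcs from $V$ to $x$ and from $x$ to $V$. The *rank interval* of $x$ is the nonempty interval
$$I(x)=[\mathrm{in}(x)+1,\ |V|-\mathrm{out}(x)].$$
Elements outside $V$ have no rank interval.

**Definition 6** *For nonempty sets $A$ and $B$, we write $A\prec B$ (relative to $t$ and $c$) if, for some integer $k$, more than half of the elements of $A$ have a rank interval inside $[1,k]$, and more than half of those of $B$ have one inside $[k+1,|V|]$. We write $x\prec y$ for $\{x\}\prec\{y\}$.*

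**Proposition 3**

1. *The relation $\prec$ is a strict partial order.*
2. *For $x,y\in V$, $x\prec y$ is equivalent to $\mathrm{out}(x)+\mathrm{in}(y)\ge|V|$, and implies $\delta_t(x,y)\le2$.*
3. *Let $A\prec B$, and let $A'\subseteq A$ and $B'\subseteq B$ contain at least half of $A$ and of $B$. Then $\delta_t(x,y)\le2$ for some $x\in A'$ and $y\in B'$.*
4. *If $x\prec y$ for more than three quarters of $A\times B$, then $A\prec B$.*

**Proof:** 1. Two majorities of a set intersect. This excludes $A\prec A$. It also shows that if $k$ witnesses $A\prec B$ and $k'$ witnesses $B\prec B'$, then $k<k'$. So $k$ witnesses $A\prec B'$.

2. The equivalence restates the definition. If $x\to y$ is not an arc, the successors of $x$ and the predecessors of $y$ in $V$ lie in $V\setminus\{x,y\}$, so these two sets intersect.

3. The sets $A'$ and $B'$ meet the two majorities of Definition 6. Apply item 2.

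4. Take the least $k$ for which the condition on $A$ holds. At least half of $A$ is outside $V$ or has right endpoint at least $k$. If $A\not\prec B$, at least half of $B$ is outside $V$ or has left endpoint at most $k$. No pair taken from these two halves satisfies $x\prec y$. □

**Definition 7** *Two disjoint nonempty sets $A$ and $B$ are* mixed *if there are at least $|A||B|/10$ arcs from $A$ to $B$, and at least $|A||B|/10$ arcs from $B$ to $A$.*

### 4.2 Algorithmic construction

The algorithm maintains a partition of $E$ into totally ordered *classes*.

**Algorithm AF (Ascendant Fit)**

Start with the singletons. For each critical level $t$ in decreasing order, and for each center $c$ at level $t$, perform the following *step* $(t,c)$.

1. Let $X=\bigcup_{y\in G_t(c)}G_t(y)$. The *initial seeds* are the current classes $A$ with $|A\cap X|\ge\theta|A|$.
2. Let $\mathcal F$ consist of the seeds and of every current class $B$ such that $A\prec B\prec A'$ for two seeds $A,A'$. Let $P$ be the union of $\mathcal F$.
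3. If some current class outside $\mathcal F$ is mixed with $P$, make it a seed and return to 2.
4. If $|\mathcal F|\ge2$, replace the members of $\mathcal F$ by the class $P$. They are its *children*. Concatenate them in an order extending $\prec$, and give level $t$ to the newly joined pairs.

Finally, concatenate the remaining classes in any order, at level $0$.

Each execution of instruction 2 is called a *stage*. The family $\mathcal F$ grows from one stage to the next, so the algorithm is polynomial. Classes are intervals of the final order, and successive levels do not increase. Hence the output $u$ is a directed ultrametric. We denote its levels by $U$. By instruction 3, **two classes which exist at the same time are never mixed**.

### 4.3 Illustration

Let $E=\{x_1,x_2,x_3,x_4\}$, with the following table $s$.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $x_1$ | – | 0.7 | 0.9 | 0.3 |
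| $x_2$ | 0 | – | 0.7 | 0.3 |
| $x_3$ | 0 | 0 | – | 0 |
| $x_4$ | 0 | 0 | 0.1 | – |

Take $r=0.2$ on $x_1x_2$ and $x_2x_3$, $r=0.3$ on $x_3x_4$, and $r=0$ elsewhere. Only $x_3x_4$ is undecided.

At level $0.9$, $x_1$ is a center with maturity level $0.5$. The seeds are $\{x_1\}$ and $\{x_3\}$. Since $x_1\prec x_2\prec x_3$, the class $(x_1,x_2,x_3)$ is formed: $x_2$ is drawn in by its position. Nothing else is merged until level $0.3$. There both classes are seeds, and the rank intervals are $[1,1],[2,2],[3,4],[3,4]$. The output is $x_1<x_2<x_3<x_4$, with consecutive levels $0.9$, $0.9$, $0.3$.

### 4.4 Properties

A family of sets is *laminar* if any two members are nested or disjoint. The classes appearing during the algorithm form a laminar family.

**Lemma 1** *Let $F$ and $Z$ be finite sets. Suppose that each element of $F$ lies in a member $A$ of a given finite laminar family with $|A\cap F|\le\kappa|A\cap Z|$. Then $|F|\le\kappa|Z|$.*

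**Proof:** Sum over the maximal such members, which are disjoint. □

The next lemma is the central one. It shows that, up to a small fraction, a class has bounded diameter, however many mergers have produced it.

**Lemma 2** *Every class $A$ has a* core *$C(A)\subseteq A$, with $|C(A)|\ge(1-\eta)|A|$, such that the following holds. Let $P$ be created at step $(t,c)$, with $m=|G_t(c)|$ and maturity level $t'$. Then*

1. *the initial seeds contain at least $m/2$ elements of $G_t(c)$, and $|P|\le2Rm$;*
2. *$d_t(c,\cdot)\le\Delta/2$ on $C(P)$, and $d_t(c,\cdot)\le3\Delta$ on the cores of the children of $P$;*
3. *$|P\setminus G_{t'}(c)|\le\eta|P|$.*

We first note two consequences. They will be used for earlier classes during the proof, and for all classes afterwards. Let $A$ be a singleton or a class created at a level at least $t$.

**(a)** The $d_t$-diameter of $C(A)$ is at most $\Delta$. Every element of $C(A)$ is within $4\Delta$ of every element of the core of a child of $A$.

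**(b)** If $x\in A\cap G_t(y)$ and $|A\cap G_t(y)|<\theta|A|$, then $x$ lies in a class $A'\subseteq A$ with $|A'\cap G_t(y)|<\theta|A'|$ and $C(A')\subseteq H_t(y)$.

Statement (a) follows from item 2. For (b), go up the classes from $\{x\}$ to $A$. Let $A'$ be the first in which $G_t(y)$ has proportion less than $\theta$. Since $\theta>\eta$, the core of the preceding class meets $G_t(y)$. So $C(A')$ is within $4\Delta+1$ of $y$, and consistency applies.

**Proof of Lemma 2:** A singleton is its own core. We use induction on the steps and, inside step $(t,c)$, on the stages. At each stage we construct a core for the union $P$ and prove items 1–3, calling the members of $\mathcal F$ its children. Distances refer to $d_t$.

*1. Size of $P$.* Consider the elements of $G_t(c)$ which are not in an initial seed. Statement (b) applies to each of them, with $y=c$. By Lemma 1 their number is at most $2\theta|H_t(c)|\le m/2$.

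The core of an initial seed meets $X$, so it is within $\Delta+2$ of $c$. A later seed is mixed with the union at an earlier stage. Since $2\eta<1/10$, there are arcs in both directions between their cores, so the core of this seed is within $3\Delta/2+1$ of $c$. Now let $A\prec B\prec A'$, where $A$ and $A'$ are seeds. Proposition 3(3), applied to the cores, gives paths from $c$ to $C(B)$ through $C(A)$, and back through $C(A')$. So $C(B)$ is within $5\Delta/2+3\le3\Delta$ of $c$.

All these cores lie in $H_t(c)$. Hence $|P|\le Rm/(1-\eta)\le2Rm$. This proves item 1 and the second half of item 2.

*2. Distant elements.* Let $F_1$ and $F_2$ be the sets of elements of $P$ at distance more than $3\Delta$ and more than $7\Delta$ from $c$. The set $F_1$ avoids the cores of the children, so $|F_1|\le\eta|P|$.

For $x\in F_2$, go up from $\{x\}$ to the first class $A$ whose core avoids $F_2$. This happens at the latest at a child of $P$. By (a), $C(A)\subseteq F_1$. Therefore $|A\cap F_2|\le\eta|A|\le2\eta|A\cap F_1|$, and Lemma 1 gives
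$$|F_2|\le2\eta^2|P|\le\min\Big\{\frac{m}{16R},\ \frac{\eta|P|}2\Big\}.\tag{2}$$
Now $P\setminus H_t(c)\subseteq F_2$, and $|H_t(c)\setminus G_{t'}(c)|\le m/(32R)\le\eta|P|/2$. Item 3 follows.

*3. Small classes have matured.* Among the children of $P$ and their descendants, call a class *large* if it is not a singleton and has at least $m/(2R)$ elements. The maximal classes which are not large are the *pieces*. They partition $P$, and each large class is a union of pieces.

By (2), the core of a large class has an element within $7\Delta$ of $c$. A piece is a child of $P$ or of a large class, so its core is within $11\Delta$ of $c$. Let $Q$ be a piece which is not a singleton, and let $c_Q$, $m_Q$, $t'_Q$ be the data of the step which created it. Then $d_t(c,c_Q)\le12\Delta$, so $G_t(c)\subseteq H_t(c_Q)$. By item 1 for $Q$,
$$|H_{t'_Q}(c_Q)|\le Rm_Q\le2R|Q|<m\le|H_t(c_Q)|.$$
Hence $t<t'_Q$. By item 3 for $Q$, the set $Q^*=Q\cap G_t(c_Q)$ has at least $(1-\eta)|Q|$ elements. Its diameter is at most $2$. For a singleton piece, put $Q^*=Q$.

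Let $Y$ be the union of the sets $Q^*$. It has proportion at least $1-\eta$ in every union of pieces. We take $C(P)=Y$, and it remains to bound its distance from $c$.

*4. A thin band cannot be crossed.* Put $f(x)=\delta_t(c,x)$, so that $f(y)\le f(x)+\delta_t(x,y)$. Consider the $400R^3$ disjoint intervals $[21i,21i+20]$, $0\le i<400R^3$. For one of them, with midpoint $a<\Delta/2$, the *band* $\{x\in P:|f(x)-a|\le10\}$ has at most
$$\frac{2Rm}{400R^3}=\frac1{25}\cdot\frac m{8R^2}$$
elements. Call $x$ *low* if $f(x)<a$ and *high* if $f(x)>a$.

We claim that if $W$ is a large class or is $P$, then $Y\cap W$ is entirely low or entirely high. We argue in order of creation. Let $(t_W,c_W)$ be the step of $W$, with data $m_W$ and $X_W$. Note that $\delta_t\le\delta_{t_W}$. By item 1, the initial seeds of $W$ contain at least $m_W/2\ge m/(8R^2)$ elements of $G_{t_W}(c_W)$. So one of these elements is outside the band. Moreover, the band has proportion at most $1/25$ in the union at every stage of $W$, and in every large class.

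Suppose first that this element has $f\le a-11$. Then $f\le a-8$ on $X_W$. We use the following observation.

> (∗) Let $A$ be a child of $W$ and $j\in\{a-8,a-4\}$. If $f\le j$ somewhere on $Y\cap A$, then $Y\cap A$ is low, and $f\le j+2$ on at least half of $A$.

If $A$ is a piece, this holds because $Y\cap A$ has diameter at most $2$. If $A$ is large, $Y\cap A$ is low by induction, and its elements outside the band have $f\le a-11$.

We now show, along the stages of $W$, that (∗) applies to each seed with $j=a-8$ and to each other child with $j=a-4$.

- For an initial seed $A$, the set $Y\cap A$ meets $X_W$, because $\theta>\eta$.
- Let $A\prec B\prec A'$, where $A$ and $A'$ are seeds already treated. Half of $A$ has $f\le a-6$. By Proposition 3(3), some element of $Y\cap B$ has $f\le a-4$.
- Let $A$ be a new seed, mixed with the current union $W'$. All of $Y\cap W'$ is low, so $f\le a-11$ on $W'$ except on a proportion at most $\eta+1/25$. Since $2\eta+1/25<1/10$, some arc goes from an element with $f\le a-11$ to $Y\cap A$.

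Thus $Y\cap W$ is low. If instead the chosen element has $f\ge a+11$, the same argument shows that $Y\cap W$ is high. One uses $f(x)\ge f(y)-\delta_t(x,y)$, the relation $B\prec A'$, and the arcs from $A$ to $W'$. The claim is proved.

For $W=P$ the first case occurs, because $f\le1$ on $G_t(c)$. Hence $\delta_t(c,\cdot)<\Delta/2$ on $Y$. Exchanging left and right, the same proof with $f(x)=\delta_t(x,c)$ gives $\delta_t(\cdot,c)<\Delta/2$ on $Y$. □

A *rectangle* is the set of pairs between two distinct classes $A,B$ which exist at the same time. Rectangles form a laminar family, and $U$ is constant on each of them. The *core pairs* of a rectangle are those between $C(A)$ and $C(B)$. Their proportion is at least $1-2\eta$.

If $U(xy)>0$, the rectangles containing $xy$ form a chain, its *history*. The chain starts with $\{xy\}$, one side grows at a time, and it ends with two children of a class created at level $U(xy)$. All the classes involved are singletons or are created at levels at least $U(xy)$.

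For $\lambda,\tau\ge0$ put
$$\mu(\lambda)=\#\{xy:|U-w|>\lambda\},\qquad\rho(\tau)=\#\{xy:r>\tau\},\qquad o_\tau(x)=\#\{y:r(xy)>\tau\}.$$

**Lemma 3** *For all $\lambda,\tau\ge0$,*
$$\mu(\lambda+6\tau)\le\frac6R\,\mu(\lambda)+66R\,\rho(\tau).$$

**Proof:** Let $Z$ be the set of pairs with $r>\tau$ or $|U-w|>\lambda$, and let $\deg x$ be the number of pairs of $Z$ containing $x$. Among the pairs with $r\le\tau$, let $F^+$ be those with $U-w>\lambda+6\tau$, and $F^-$ those with $w-U>\lambda+6\tau$.

*Pairs joined too early.* Let $xy\in F^+$, and write $U=U(xy)>0$. In the last rectangle of its history, the core pairs satisfy $d_U\le6\Delta$, hence $w^+\ge U$. They are not in $F^+$. Take the first rectangle of the history with no core pair in $F^+$. The preceding rectangle has a core pair $ab\in F^+$.

Suppose that a core pair $a'b'$ of the chosen rectangle is not in $Z$. Then $w^-(a'b')\ge t$, where $t=U-\lambda-\tau>0$. By (a), $d_t(a,b)\le8\Delta+1$, so $w^+(ab)\ge t$. This contradicts $ab\in F^+$.

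So $F^+$ has proportion at most $2\eta$ in this rectangle, and $Z$ has proportion at least $1/2$. By Lemma 1, $|F^+|\le4\eta|Z|=|Z|/(2R)$.

*Pairs joined too late.* Let $xy\in F^-$, with $\deg x\ge\deg y$. Let $t$ be the least critical level greater than $U(xy)+\lambda+5\tau$. It exists and satisfies $t\le w^-(xy)$, so $y\in G_t(x)$.

*Case 1: $x$ is not a center at level $t$.* Put $t'=t-2\tau>0$. We first show that $|H_{t'}(x)|\le2\deg x$. Suppose that $z\in H_{t'}(x)\setminus\{x,y\}$ and that neither $xz$ nor $yz$ is in $Z$. Then $w^-(xz)\ge t-4\tau>0$, so consistency gives $w^+(yz)\ge t-4\tau$. Both $w(xz)$ and $w(yz)$ are therefore at least $t-5\tau>U(xy)+\lambda$. Hence $U(xz)$ and $U(yz)$ both exceed $U(xy)$, which is impossible. Since also $xy\in Z$, we get $|H_{t'}(x)|\le\deg x+\deg y\le 2\deg x$.

In addition, $|H_t(x)\setminus G_{t'}(x)|\le o_\tau(x)$. One of the two conditions of Definition 5 fails, so
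$$|G_t(x)|\le32R\,o_\tau(x)+\frac2R\deg x.$$
For fixed $x$ the sets $G_t(x)$ are nested, so the right side bounds the number of possible $y$. Summing over $x$, this case contains at most $64R\rho(\tau)+4|Z|/R$ pairs.

*Case 2: $x$ is a center at level $t$.* At step $(t,x)$, the set $X$ contains $G_t(x)\cup G_t(y)$. The classes of $x$ and $y$ are not both seeds, since $U(xy)<t$. After exchanging the names $x$ and $y$ if necessary, the class $A$ of $x$ satisfies $|A\cap G_t(y)|<\theta|A|$. Take $A'$ from (b).

Every $z\in A'$ has $U(zy)=U(xy)$. So if $zy\in F^-$, then $z\in G_t(y)$. If $z\in C(A')$, then $w^+(zy)\ge t$, and so $zy\in Z$. For fixed $y$, Lemma 1 now bounds the number of such $x$ by $2\theta\deg y$. This case contains at most $4\theta|Z|=|Z|/R$ pairs.

The result follows from $\mu(\lambda+6\tau)\le\rho(\tau)+|F^+|+|F^-|$ and $|Z|\le\mu(\lambda)+\rho(\tau)$. □

An arc $x\to y$ is *reversed* if $y<x$ in the output.

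**Lemma 4** *For every $h\ge0$, at most $10\mu(h)+210\rho(h)$ reversed arcs have level $U>2h$.*

**Proof:** Write $o=o_h$. An undecided pair has $w^+\le2r$, so
$$\text{an undecided pair with }w^+>2h\text{ has }r>h.\tag{3}$$
Call $z$ an *intermediate* of the arc $x\to y$ if $x\to z\to y$. Call this arc *short* if it has fewer than $o(x)+o(y)$ intermediates and $d_t(x,y)\le L/2$ for some $t>2h$. The other arcs are *long*.

*1. There are at most $20\rho(h)$ short arcs.* Fix $x$. Let $M$ be the set of $y$ such that $x\to y$ is short and $o(y)\le o(x)$, and suppose it nonempty. By consistency, pairs inside $M$ have $w^+>2h$. By (3), each element of $M$ is undecided with at most $o(x)$ others.

Some $y\in M$ therefore receives at least $(|M|-1-o(x))/2$ arcs from $M$. Their origins are intermediates of $x\to y$, so there are at most $2o(x)-1$ of them. Hence $|M|\le5o(x)$. The same bound holds for arcs entering $x$, and $\sum_xo(x)=2\rho(h)$.

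*2. At a step $(t,c)$ with $t>2h$, a long arc $x\to y$ with both ends within $5\Delta$ of $c$ satisfies $x\prec y$.* Indeed, the arc has at least $o(x)+o(y)$ intermediates, and they lie in $V$. Each contributes $2$ to $\mathrm{out}(x)+\mathrm{in}(y)$, while $x$ and $y$ contribute $1$ each. There is no directed triangle, so an element of $V$ contributing $0$ is undecided with $x$ or with $y$. Pairs inside $V$ have $w^+\ge t$, so by (3) there are at most $o(x)+o(y)$ such elements. Thus $\mathrm{out}(x)+\mathrm{in}(y)\ge|V|$.

*3. Regular rectangles.* Let $Z$ consist of the short arcs and of the undecided pairs with $U>2h$. A pair of the second kind has $r>h$ or $U-w>h$. So $|Z|\le\mu(h)+21\rho(h)$.

Call a rectangle with $U>2h$ *regular* if $Z$ has proportion less than $1/10$ in it. More than $9/10$ of its pairs are then long arcs. Its sides are not mixed, so more than $4/5$ of its pairs are long arcs in a single direction. We write $A\Rightarrow B$ when more than $4/5$ of $A\times B$ consists of long arcs from $A$ to $B$. Since $4/5-2\eta>3/4$, part 2 and Proposition 3(4) give, at any step $(t,c)$ with $t>2h$:
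$$\text{if }A\Rightarrow B\text{ and both cores are within }5\Delta\text{ of }c,\text{ then }A\prec B.\tag{4}$$

*4. Direction is preserved.* Let $x\to y$ have level $U>2h$, and suppose that every rectangle of its history is regular. At the start, $\{x\}\Rightarrow\{y\}$.

Assume that $A\Rightarrow B$, that $A$ becomes a child of $P$ at step $(t,c)$ while $B$ stays outside, and that $B\Rightarrow P$. By averaging, $B\Rightarrow A'$ for some child $A'$ of $P$. There are arcs from $C(A)$ to $C(B)$ and from $C(B)$ to $C(A')$. So $C(B)$ is within $4\Delta+1$ of $c$, and (4) gives $A\prec B\prec A'$. Each of $A,A'$ is a seed or lies between two seeds. By transitivity $B$ lies between two seeds, and the algorithm would have absorbed it. Hence $P\Rightarrow B$. The case where the side of $y$ grows is symmetric.

The last rectangle thus satisfies $A\Rightarrow B$, with $x\in A$ and $y\in B$. By (4), $A\prec B$ at the step which joins them, so the arc is not reversed.

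Every reversed arc with $U>2h$ therefore lies in a rectangle where $Z$ has proportion at least $1/10$. By Lemma 1 there are at most $10|Z|$ of them. □

## 5 Doubling losses and approximability

We now combine the two constructions. The main result is Theorem 2, and Theorems 3 and 4 are its converses.

### 5.1 Approximation for doubling losses

**Theorem 1** *There is an absolute constant $C_1$ with the following property. Let $p\ge1$, $R=2^{\lceil p\rceil+4}$ and $L=10^6R^3$, and let $r$ be $L$-consistent. Then the output $u$ of AF satisfies, for every $p$-doubling loss,*
$$\Phi(u)\le C_1^{\,p}\sum\varphi(r).$$

**Proof:** Put $g=|U-w|$. Let $\ell$ equal $U$ on reversed arcs and $0$ elsewhere. Consider a pair $x<y$. If $y\to x$ is not an arc, then $s(y,x)\le r$ and $w-s(x,y)\le r$, so $e_u\le g+r$. Otherwise $e_u\le\max\{U,w\}\le g+\ell$. In both cases,
$$\varphi(e_u)\le2^p\big(\varphi(g)+\varphi(r)+\varphi(\ell)\big).\tag{5}$$

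On any finite set of arguments, $\varphi$ coincides with a nonnegative combination of indicators of half-lines $(\lambda,\infty)$, $\lambda\ge0$. Sum Lemma 3 with $\tau=\lambda/6$, and Lemma 4 with $h=\lambda$, using these coefficients. We obtain
$$\sum\varphi(g/2)\le\frac6R\sum\varphi(g)+66R\sum\varphi(6r),$$
$$\sum\varphi(\ell/2)\le10\sum\varphi(g)+210\sum\varphi(r).$$
Since $\varphi(g/2)\ge2^{-p}\varphi(g)$ and $6/R\le2^{-p-1}$, the first inequality gives
$$\sum\varphi(g)\le132R\cdot16^p\sum\varphi(r).$$
The second then bounds $\sum\varphi(\ell)\le2^p\sum\varphi(\ell/2)$. We conclude by (5), (1) and $R\le2^{p+5}$. □

**Theorem 2** *There are an absolute constant $C$ and a deterministic polynomial algorithm which, given a nonnegative table $s$, a number $p\ge1$ and a $p$-doubling loss, returns a directed ultrametric $u$ with*
$$\Phi(u)\le C^p\,\mathrm{OPT}.$$

**Proof:** Take $R$ and $L$ as in Theorem 1. By Proposition 2 and (1), we find an $L$-consistent tolerance with $\sum\varphi(r)\le(2L+1)2^p\,\mathrm{OPT}$. Run AF on it, and note that $L\le10^6\,2^{3p+15}$. □

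**Corollary 1** *A nonnegative table can be fitted by a directed ultrametric, in polynomial time and within one absolute constant factor, in any prescribed norm $\ell_p$, $1\le p\le\infty$. The same holds for the number of disagreements.*

**Proof:** For finite $p$, take $\varphi(a)=a^p$ and extract $p$-th roots. The norms with $p\ge2\log_2n$ are within a factor $2$ of $\ell_\infty$, so the exponent $\lceil2\log_2n\rceil$ serves for all of them and for $p=\infty$. For disagreements, take the indicator of $a>0$. □

### 5.2 Necessity of the doubling condition

Both converses use one family of tables. For a digraph $D$ on $E$ and $a>0$, let $s_{D,a}$ equal $2a$ on the arcs of $D$ and $0$ elsewhere. Any directed ultrametric pays $\varphi(2a)$ for each arc of $D$ which goes backwards in its order. If all its levels equal $a$, each of its other errors is at most $a$.

**Theorem 3** *For a loss $\varphi$, the following conditions are equivalent:*

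1. *$\varphi$ is doubling;*
2. *there are constants $k$ and $K$ such that $\mathrm{OPT}\le K\sum\varphi(r)$ for every table and every $k$-locally feasible tolerance $r$.*

**Proof:** Condition 1 implies condition 2, with $k=2L$, by Proposition 1 and Theorem 1.

Conversely, let $D$ be a circuit on $n=\max\{k+1,3\}$ elements. Take the table $s_{D,a}$ and the constant tolerance $r=a$. Every proper subset induces an acyclic digraph, so $r$ is $k$-locally feasible. Every order on $E$ has a backward arc. Hence $\varphi(2a)\le\mathrm{OPT}\le Kn^2\varphi(a)$ for all $a>0$. □

If $\varphi$ is not doubling, then for every $n$ there is $a_n>0$ with $\varphi(2a_n)>n^2\varphi(a_n)$. We call $\varphi$ *effectively non-doubling* if a rational such $a_n$ can be computed in time polynomial in $n$. Examples are $e^a-1$ and the insensitive loss $\max\{a-1,0\}$.

**Theorem 4** *Let $\varphi$ be effectively non-doubling. A polynomial $K$-approximation for fitting directed ultrametrics under $\varphi$ yields a polynomial $2K$-approximation for the minimum feedback arc set in arbitrary digraphs.*

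**Proof:** Let $D$ have $n$ vertices, and let $F$ be the least number of backward arcs in an order. Acyclic digraphs are easy, so assume $F\ge1$. For the table $s_{D,a}$ with $a=a_n$,
$$\mathrm{OPT}\le F\varphi(2a)+n^2\varphi(a)\le2F\varphi(2a).$$
Since $\varphi(2a)>0$, the order of a $K$-approximate fit has at most $2KF$ backward arcs. □

Under the Unique Games Conjecture, approximating the minimum feedback arc set within any constant is NP-hard [14]. The same is therefore true of fitting under any effectively non-doubling loss. The preprint [17] states NP-hardness of every constant factor for directed feedback vertex set. By the usual splitting of each vertex into an arc, that result would remove the conjecture here.

### 5.3 Two further limits

**Proposition 4** *For the loss $\varphi(a)=a$, there is no polynomial approximation scheme unless P = NP.*

**Proof:** Partitioning the vertices of a graph so as to minimize the number of edges between parts plus non-edges inside parts is APX-hard [7]. Number the vertices. Put $s(x,y)=1$ if $xy$ is an edge and $x$ has the smaller number, and $s(x,y)=0$ otherwise.

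A partition gives a directed ultrametric of the same cost: list the parts one after another, each in increasing order, with level $1$ inside parts and $0$ between them. Conversely, given $u$, the average over $t\in(0,1)$ of the cost of its partition at level $t$ is at most $\sum|U-w|\le\Phi(u)$. One of these partitions therefore costs at most $\Phi(u)$. □

The general definition in [16] also permits finite backward dissimilarities, provided that they exceed all the forward ones. The corresponding freedom makes fitting hard, which explains condition 1 of Definition 1.

**Proposition 5** *Replace that condition by the requirement that no backward entry exceeds any forward entry. For $\varphi(a)=a$, a polynomial $K$-approximation then yields a polynomial $2K$-approximation for the minimum feedback arc set.*

**Proof:** By subdividing arcs and adding isolated vertices, assume that $D$ has no two opposite arcs, and has at least as many non-adjacent pairs as arcs. Put $s(y,x)=0$ when $(x,y)$ is an arc, and $s=1$ elsewhere.

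For any order, taking forward entries $1$ and backward entries equal to $s$ costs exactly the number of backward arcs. Conversely, consider any fit. If all its forward entries are at least $1/2$, each backward arc costs at least $1/2$. Otherwise all its backward entries are below $1/2$, and each non-adjacent pair costs at least $1/2$. In both cases the number of backward arcs is at most twice the cost. □

## 6 Conclusion and further work

The correspondence of Lerman and Kuntz produces a directed binary hierarchy from exactly ultrametric data. We have shown that a hierarchy within a constant factor of the best one can be produced from any nonnegative data, under any doubling loss. The orientation explains the role of this condition. A reversed rule of strength $2a$ costs $\varphi(2a)$, whereas placing every pair at level $a$ costs $\varphi(a)$ per pair. When the ratio of these two costs is unbounded, the fitting problem contains the ranking of arbitrary digraphs.

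Our constants are far too large to be of practical use, and we have not optimized the running time. Finding a small factor for least squares is the first question for applications. The second is structural. Exact directed ultrametrics are characterized by their triangles, while our proof of Theorem 3 uses much larger subsets. We do not know whether $k=3$ suffices.
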